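# A Short Proof of the Li–Ng Uniqueness Theorems for Transition Probability Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng gave two conditions under which a transition probability tensor $\mathcal P$ of order $m$ has only one probability vector $x$ with $\mathcal Px^{m-1}=x$: the condition $\gamma>1$ for $m=3$, and the condition $\delta_m>\frac{m-2}{m-1}$ for general $m$. In this paper we prove both theorems by one short argument. We move probability mass from one state to another and apply the product rule. The same computation gives their linear convergence theorem for the iteration $x_t=\mathcal Px_{t-1}^{m-1}$ under the second condition. An example shows that this iteration need not converge under the first condition. We prove that a shifted iteration does converge in that case.

## 1. Introduction

### 1.1. Higher-order Markov Chains

Let $m,n\ge2$ and $\langle n\rangle=\{1,\dots,n\}$. In a Markov chain of order $m-1$ on $\langle n\rangle$, the law of the next state depends on the *history* $J=(i_2,\dots,i_m)$ of the last $m-1$ states. The chain is described by a *transition probability tensor* $\mathcal P=(p_{i,J})$, where
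$$p_{i,J}\ge0,\qquad \sum_{i=1}^n p_{i,J}=1 .$$
Let $\Omega$ be the set of probability vectors in $\mathbb R^n$. The polynomial map
$$\Phi(x)=\mathcal Px^{m-1}=\Big(\sum_{i_2,\dots,i_m}p_{i,i_2,\dots,i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n}$$
sends $\Omega$ into itself. Li and Ng [8] model the limiting distribution of the chain by a solution of
$$\Phi(x)=x,\qquad x\in\Omega. \tag{1.1}$$

### 1.2. The Problem

For $S\subseteq\langle n\rangle$ and $v\in\mathbb R^n$, write
$$S'=\langle n\rangle\setminus S,\qquad v(S)=\sum_{i\in S}v_i,\qquad p(S|J)=\sum_{i\in S}p_{i,J}.$$
With $S$ ranging over the nonempty proper subsets of $\langle n\rangle$, the two quantities of [8] are
$$\delta_m=\min_S\Big\{\min_J p(S'|J)+\min_J p(S|J)\Big\}$$
and, for $m=3$,
$$\gamma=\min_S\Big\{\min_k\Big(\min_{a\in S}p(S'|a,k)+\min_{b\in S'}p(S|b,k)\Big)+\min_k\Big(\min_{a\in S}p(S'|k,a)+\min_{b\in S'}p(S|k,b)\Big)\Big\}.$$
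The main result of [8] is that the solution of (1.1) is unique under either of the following conditions:

- **(A)** $m=3$ and $\gamma>1$ [8, Theorem 2.3];
- **(B)** $\delta_m>\frac{m-2}{m-1}$ [8, Theorem 2.4].

All our references to [8] are to its preprint version. The two cases are proved separately there. In each, $\Phi(x)-\Phi(y)$ is written as a telescoping sum and added over the set $\{i:x_i>y_i\}$. Each term is then split by sign, rebalanced and bounded through a chain of inequalities.

Chang and Zhang [2] later studied uniqueness by contraction mappings, monotone operators and the fixed point index. Hu and Qi [6] applied index theory under a condition on the Jacobian of $\Phi$.

The shortest earlier arguments that we know show that $\Phi$ is a contraction. For (B), one can combine three facts:

- Dobrushin's contraction bound [3], applied to the flattening of $\mathcal P$;
- the expression of his coefficient through subsets, see [4, Theorem 4.4];
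- the inequality for Kronecker products used by Gleich, Lim and Yu [5, Lemma 4.5].

For $m=3$, Fasino and Tudisco [4, Corollary 5.2 and Theorem 6.1] obtain the exact Lipschitz constant of $\Phi$ from symmetrization, a midpoint identity and Dobrushin's formula. However, contractivity of $\Phi$ cannot give case (A), because under (A) the map $\Phi$ may have an orbit of period two (Example 1).

The proof below treats (A) and (B) together. It needs no auxiliary lemma, no norm estimate and no splitting of sums.

#### 1.2.1. An Example

Take $n=2$ and $x=(s,1-s)^T$. Then (1.1) says that $s-\Phi(x)_1=0$. If $\Phi(x)_1$ has slope less than one in $s$, the left side is strictly increasing, so it has at most one zero. We shall use this argument for every $n$, with the state $1$ replaced by a set of states.

The choice of that set is the one in [8]. Comparing two vectors through a chain of elementary moves is a classical device, used for transfers in majorization theory [9] and in path coupling [1]. For $m=3$, the differences of entries that arise in our derivative also occur in [4, (5.6)].

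### 1.3. The Outline

Section 2 proves the uniqueness theorem. Section 3 derives convergence results from the same computation. Section 4 gives two examples, which show that the convergence statement under (A) in [8, Theorem 3.1] needs a correction. Section 5 concludes.

## 2. The Main Results

### 2.1. Existence and Irreducible Tensors

The tensor $\mathcal P$ is *reducible* if there is a nonempty proper subset $I$ of $\langle n\rangle$ such that $p_{i,J}=0$ whenever $i\in I$ and no entry of $J$ lies in $I$. Otherwise it is *irreducible*. For completeness we recall [8, Theorem 2.2] with its original argument. The uniqueness argument does not use it.

**Theorem 2.1.** *For every transition probability tensor $\mathcal P$, (1.1) has a solution. If $\mathcal P$ is irreducible, every solution is positive.*

*Proof.* By Brouwer's theorem, a continuous map of a simplex into itself has a fixed point. Let $x$ be any solution and $I=\{i:x_i=0\}\ne\langle n\rangle$. For $i\in I$, all terms of the sum $\Phi(x)_i=0$ vanish, so $p_{i,J}=0$ whenever $J$ avoids $I$. Irreducibility forces $I=\emptyset$. ∎

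### 2.2. Theoretical Analysis

We first restate the definitions. A minimum is at most each of its terms, and $p(S'|J)=1-p(S|J)$. Hence
$$[p(S|a,k)-p(S|b,k)]+[p(S|k,a)-p(S|k,b)]\le 2-\gamma\qquad(a\in S,\ b\notin S,\ k\in\langle n\rangle), \tag{2.1}$$
$$p(S|J)-p(S|L)\le1-\delta_m\qquad(\text{all sets } S,\text{ all histories }J,L). \tag{2.2}$$
For $S=\emptyset$ or $S=\langle n\rangle$, (2.2) just says $\delta_m\le1$, which is the case $J=L$ for any other $S$.

**Theorem 2.2** (Li and Ng). *If a transition probability tensor $\mathcal P$ satisfies (A) or (B), then the solution of (1.1) is unique.*

*Proof.* Let $x\ne y$ be in $\Omega$, and put
$$S=\{i:x_i>y_i\},\qquad g(w)=w(S)-\Phi(w)(S).$$
Since $g$ vanishes at every solution, it suffices to show that $g(x)>g(y)$.

We can turn $y$ into $x$ by finitely many moves of mass from a state $b\notin S$ to a state $a\in S$. Indeed, start at $w=y$. While $w\neq x$, choose $a,b$ with $w_a<x_a$ and $w_b>x_b$, and move mass from $b$ to $a$ until one of these two entries agrees with $x$. Each move settles an entry for good, and each $w_i$ stays between $y_i$ and $x_i$.

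During such a move, made at unit speed, $w(S)$ grows at rate $1$. By the product rule, $\Phi(w)(S)$ changes at the rate
$$\partial_{ab}\Phi(w)(S)=\sum_{K\in\langle n\rangle^{m-2}}w_{k_1}\cdots w_{k_{m-2}}\ \sum_{l=1}^{m-1}\big[p(S|K_{l,a})-p(S|K_{l,b})\big]. \tag{2.3}$$
Here $\partial_{ab}=\partial/\partial w_a-\partial/\partial w_b$, and $K_{l,a}$ is $K=(k_1,\dots,k_{m-2})$ with $a$ inserted in position $l$.

The weights $w_{k_1}\cdots w_{k_{m-2}}$ are non-negative and add up to one. The inner sum is at most $2-\gamma<1$ under (A), by (2.1). It is at most $(m-1)(1-\delta_m)<1$ under (B), by (2.2). So every move strictly increases $g$, and $g(x)>g(y)$. ∎

The next two remarks are by-products and are not needed later.

**Remark 1:** For $m\ge3$, uniqueness also holds when $\delta_m=\frac{m-2}{m-1}$. Every bracket in (2.3) is then at most $\frac1{m-1}$. In the interior of a move we have $w_a,w_b>0$, so the two brackets
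$$p(S|a,b,\dots,b)-p(S|b,b,\dots,b),\qquad p(S|a,a,b,\dots,b)-p(S|a,b,\dots,b)$$
have positive weight. By (2.2) their sum is at most $\frac1{m-1}$, so one of them is less than $\frac1{m-1}$. The rate (2.3) is therefore still less than one.

The threshold cannot be lowered. Given $0\le\delta<\frac{m-2}{m-1}$, take $n=2$, $p_{1,1,\dots,1}=1$, and $p_{1,J}=\delta$ for all other $J$. Then $\delta_m=\delta$. The vector $(s,1-s)^T$ solves (1.1) when $s=1$, and also when $(1-\delta)(1+s+\dots+s^{m-2})=1$. The latter equation has a root in $[0,1)$.

**Remark 2:** Hu and Qi [6, Section 2.2] left open whether (A) prevents $1$ from being an eigenvalue of the Jacobian $M$ of $\Phi$ at a point of $\Omega$. It does. Suppose $Mz=z$ with $z$ real and nonzero. The columns of $M$ add up to $2$, so the entries of $z$ add up to zero. As in the proof above, $z$ is then a positive combination of differences $e_a-e_b$ of standard basis vectors, with $a\in S=\{i:z_i>0\}$ and $b\notin S$. Now (2.1) and (2.3) give $(Mz)(S)<z(S)$, a contradiction.

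## 3. The Iterative Method

Starting from $x_0\in\Omega$, we consider the iteration of [8],
$$x_t=\Phi(x_{t-1}), \tag{3.1}$$
and, for $m=3$, the shifted iteration
$$x_t=\tfrac23x_{t-1}+\tfrac13\Phi(x_{t-1}). \tag{3.2}$$
Both stay in $\Omega$, and their fixed points are the solutions of (1.1). Shifting is a standard technique; see [7, 5, 4].

### 3.1. The Convergence Analysis

The moves of Section 2 give a differential form of Dobrushin's bound.

**Lemma 3.1.** *Let $\Psi:\Omega\to\Omega$ be a polynomial map. Suppose $\partial_{ab}\Psi(w)(T)\le c$ for all $w\in\Omega$, $a\ne b$ and $T\subseteq\langle n\rangle$. Then $\|\Psi(x)-\Psi(y)\|_1\le c\|x-y\|_1$ for all $x,y\in\Omega$.*

*Proof.* The moves from $y$ to $x$ carry a total mass of $\frac12\|x-y\|_1$. Hence $\Psi(x)(T)-\Psi(y)(T)\le\frac c2\|x-y\|_1$ for every $T$. For $T=\{i:\Psi(x)_i>\Psi(y)_i\}$, the left side is $\frac12\|\Psi(x)-\Psi(y)\|_1$. ∎

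If $c<1$, the contraction principle gives a unique fixed point $\bar x$ of $\Psi$, and the iterates of $\Psi$ satisfy $\|x_t-\bar x\|_1\le c^t\|x_0-\bar x\|_1$. We first recover [8, Theorem 3.2].

**Theorem 3.2** (Li and Ng). *Let $\mathcal P$ be a transition probability tensor of order $m$, and let $c=(m-1)(1-\delta_m)$. For every $x_0\in\Omega$, the iterates (3.1) satisfy*
$$\|x_{t+1}-x_t\|_1\le c\,\|x_t-x_{t-1}\|_1,\qquad t\ge1.$$
*Under (B) we have $c<1$ and $\|x_t-\bar x\|_1\le c^t\|x_0-\bar x\|_1$, where $\bar x$ is the solution of (1.1).*

*Proof.* Both (2.2) and the identity (2.3) hold for every set of states and all $a\ne b$. So Lemma 3.1 applies to $\Psi=\Phi$. ∎

In contrast, (2.1) controls only the sets that contain $a$ and omit $b$. This is enough for uniqueness, but not for the convergence of (3.1). After the shift, these are the only sets that matter.

**Theorem 3.3.** *Let $\mathcal P$ be a transition probability tensor of order $3$ with $\gamma>1$. For every $x_0\in\Omega$, the iterates (3.2) converge to the solution $\bar x$ of (1.1), and*
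$$\|x_t-\bar x\|_1\le\Big(\frac{4-\gamma}{3}\Big)^t\|x_0-\bar x\|_1 .$$

*Proof.* Let $\Psi(w)=\frac23w+\frac13\Phi(w)$. For $w\in\Omega$ and $a\ne b$, put
$$v=\partial_{ab}\Psi(w)=\tfrac23(e_a-e_b)+\tfrac13\,\partial_{ab}\Phi(w).$$
By (2.3) for one-element sets, the entries of $\partial_{ab}\Phi(w)$ lie in $[-2,2]$. Thus $v_a\ge0\ge v_b$. Given $T$, let $S=(T\cup\{a\})\setminus\{b\}$. By (2.1) and (2.3),
$$v(T)\le v(S)\le\tfrac23+\tfrac13(2-\gamma)=\tfrac{4-\gamma}3<1,$$
and Lemma 3.1 applies. ∎

**Remark 3:** These proofs produce $\bar x$ by the contraction principle. Under (A) or (B), Brouwer's theorem is therefore not needed even for existence.

## 4. Numerical Examples

It is asserted in [8, Theorem 3.1] that (3.1) converges with factor $2-\gamma$ whenever $\gamma>1$. This is false as stated. The estimates given there yield the factor $2-2\delta_3$, which is then bounded by $2-\gamma$. But $\gamma\ge2\delta_3$, so that comparison goes the other way. The following examples can be checked by hand.

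**Example 1:** (a positive tensor of order 3 and dimension 2)
$$P(:,:,1)=\begin{pmatrix}0.15&0.95\\0.85&0.05\end{pmatrix},\qquad P(:,:,2)=\begin{pmatrix}0.95&0.95\\0.05&0.05\end{pmatrix}.$$
When $n=2$, both choices of $S$ give
$$\gamma=\min_k(p_{2,1,k}+p_{1,2,k})+\min_k(p_{2,k,1}+p_{1,k,2}). \tag{4.1}$$
Here $\gamma=1+1=2$, while $\delta_3=0.2$. For $x=(s,1-s)^T$ we have $\Phi(x)_1=0.95-0.8s^2$. The only solution of (1.1) has $s=(\sqrt{101}-5)/8\approx0.6312$.

Starting from $s=\frac12$, the iteration (3.1) gives $\frac12,\frac34,\frac12,\frac34,\dots$. So it does not converge, and $\Phi$ is not a contraction in any metric on $\Omega$. From the same start, (3.2) gives $0.5,\ 0.5833,\ 0.6148,\ 0.6257,\dots$.

**Example 2:** (the tensor of [8, Example 3]) Let $n=2$, with $p_{i,j,k}=1$ for $i\ne j$ and $p_{i,j,k}=0$ for $i=j$. Then $\Phi$ exchanges the two entries of $x$, and Li and Ng observe that (3.1) oscillates. They report $\gamma=1$, but (4.1) gives $\gamma=2+1=3$. The iteration (3.2) is $s\mapsto(1+s)/3$, so the factor $(4-\gamma)/3$ of Theorem 3.3 is attained.

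## 5. Concluding Remarks

The two uniqueness conditions of Li and Ng work for the same reason: when mass is moved into a set $S$, the quantity $w(S)$ grows faster than $\Phi(w)(S)$. Condition (B) bounds the growth of $\Phi(w)(S)$ under every move, so it also makes $\Phi$ a contraction. Condition (A) bounds it only for moves into $S$. It therefore gives uniqueness and convergence of the shifted iteration (3.2), but not in general convergence of (3.1).
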